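# Which Cyclic Structural Equation Models Are Equilibria?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cyclic Structural Equation Model (SEM) is usually justified as the equilibrium of a process that unfolds in time. We determine when this justification is available. A smooth, nondegenerate SEM is the equilibrium of a process that has the same graph and is exponentially stable under every allowed intervention, on any prescribed bounded range, if and only if it can be *deformed into an acyclic SEM* without losing unique, nondegenerate solvability. The result covers nonlinear mechanisms, vector-valued variables, restricted intervention targets and processes with hidden variables. The condition depends only on the Jacobian at one point. We also show that (a) for scalar variables and unrestricted interventions the only obstruction is a sign; (b) every continuous SEM with bounded scalar variables that is uniquely solvable under all interventions is an equilibrium; (c) for restricted interventions the question is PSPACE-complete, and a linear SEM on $n$ variables can require a process with $2^{\Omega(n)}$ hidden variables.

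## 1 INTRODUCTION

The price of a good influences the quantity produced, and the quantity produced influences the price. A cyclic SEM records both influences and leaves time out. It predicts the effect of an intervention by solving a system of equations. We trust the prediction because we imagine an underlying process, in which causes precede effects, that settles at the solution.

Rubenstein et al. [1] made this picture precise with their notion of an exact transformation. Asking how cyclic SEMs arise, they showed that a contractive linear time series, which is an acyclic SEM, transforms exactly into a cyclic SEM of its equilibria. Related results pass from time averages or differential equations to SEMs [3, 4, 5]. In each case the process is given and the SEM is derived.

A modeller is usually in the opposite position: the SEM is given and the process is unknown. The general theory of cyclic models rests on unique solvability [6], which says nothing about time. Learning methods commonly assume that iterating the structural equations converges [7, 8], which singles out one process among many. Between these two assumptions lies the class of SEMs for which the equilibrium interpretation can be true at all. To our knowledge, this class has not been determined.

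Our main result, Theorem 6, determines it for smooth nondegenerate models. They are equilibria exactly when their feedback can be switched off continuously without any allowed intervention becoming ill-posed on the way. We then study three settings:

- (a) With scalar variables and all interventions allowed, the condition is positivity of principal minors.
- (b) If the variables are also bounded, there is no obstruction to convergence, even for mechanisms that are merely continuous.
- (c) With restricted interventions, whose importance was stressed in [1], the condition is PSPACE-complete to decide. The smallest underlying process can be exponentially larger than the SEM.

Sections 2 and 3 define the models and processes. Section 4 states and interprets the main theorem, Section 5 treats the three settings, and Section 6 discusses limitations.

### 1.1 A HISTORICAL MOTIVATION: THE STABILITY OF MARKETS

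Whether simultaneous equations can stand for a recursive process is an old question in econometrics [2, 3]. Consider a single loop,
$$Y_1=aY_2+E_1,\qquad Y_2=bY_1+E_2 .$$
It is uniquely solvable when $ab\ne1$, and iterating it converges when $|ab|<1$. If the variables adjust gradually, however, it converges whenever $ab<1$. This half-line is the connected component of $\{ab\neq1\}$ that contains the acyclic case $ab=0$. Theorem 6 shows that this is the general pattern.

The closest earlier results concern particular kinds of dynamics. Metzler [10] related the stability of several markets to Hicks's conditions on principal minors. Fisher and Fuller [11] showed that positive nested minors allow a linear system to be stabilised by widely separated adjustment speeds, and McFadden [12] developed this idea for markets. Similar determinant conditions govern integral control that tolerates failures [13, 14]. For linear cyclic SEMs with first-order adjustment, Desai, Parimi and Singh [9] recently showed that a negative determinant makes the predicted outcome of an intervention unreachable.

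Setting (a) is therefore close to classical results. Outside it, positive determinants are not sufficient (Example 8), and changing the adjustment speeds does not produce all equilibria (Example 7).

## 2 STRUCTURAL EQUATION MODELS

Let $G$ be a directed graph on $[n]=\{1,\dots,n\}$ without self-loops. We consider an SEM $\mathcal M$ with equations
$$Y_i=f_i(Y_{\mathrm{pa}(i)},E_i),\qquad i\in[n].$$
Except in Section 5.2, $Y_i$ takes values in $\mathbb R^{d_i}$ and $E_i$ in a Euclidean space. Put $d=\sum_i d_i$. As in [1], the noise variables may be dependent.

We describe a perfect intervention by its *free set* $S$, the set of variables that it leaves alone, together with the values that it assigns to the others. The allowed interventions are those whose free set lies in a given family $\mathcal F$. We assume that $\mathcal F$ contains $[n]$, the empty set and all singletons. The singletons correspond to the experiments that define the individual structural equations. Otherwise $\mathcal F$ is arbitrary.

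Write $P_S$ for the projection onto the coordinates of the variables in $S$, and $Q_S=I-P_S$. The maximum norm is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$.

**Definition 1 (Regular SEM).** $\mathcal M$ is *regular* if its $i$th equation can be rewritten as $h_i(Y_i,Y_{\mathrm{pa}(i)},E_i)=0$, with $h_i$ smooth and $\mathbb R^{d_i}$-valued, in such a way that
$$y\mapsto P_Sh(y,e)+Q_Sy$$
is a diffeomorphism of $\mathbb R^d$ for all $S\in\mathcal F$ and all $e$.

For smooth models with additive noise, take $h=y-f$. Regularity then says exactly that every intervened system has one solution, at which its Jacobian is nonsingular. The same holds for mechanisms that are smoothly invertible in the noise, after solving each equation for $E_i$. Smooth models that are Euclidean contractions in $y$ are regular however the noise enters. We translate $Y$ so that $h(0,0)=0$.

**Definition 2 (Deformation).** A regular SEM *can be deformed into an acyclic SEM* if there is a family $(h^\lambda)_{\lambda\in[0,1]}$ of regular SEMs for the same $G$ and $\mathcal F$ such that $h^1=h$ and the SEM given by $h^0$ is acyclic. We require $h^\lambda$ and $\partial_yh^\lambda$ to be continuous in $(\lambda,y,e)$. A member of the family need not use every arrow of $G$.

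The linear counterpart of the class of regular SEMs is the set of block matrices
$$\mathcal U=\big\{B:\ B_{ij}=0\text{ unless }j\to i\text{ in }G,\quad \det(I-B_{SS})\ne0\ \text{ for all }S\in\mathcal F\big\}.$$
Let $D(y,e)$ be the block diagonal part of $\partial_yh(y,e)$. It is invertible because $\mathcal F$ contains the singletons. Define
$$B(y,e)=I-D(y,e)^{-1}\partial_yh(y,e).$$
At a solution of the structural equations this equals $\partial_yf$, the matrix of direct effects. We have $\det(I-P_SB)=\det(I-B_{SS})$ and
$$P_S\,\partial_yh+Q_S=(P_SD+Q_S)(I-P_SB).\tag{1}$$
Hence $B(y,e)\in\mathcal U$ for all $(y,e)$. By continuity, all these matrices lie in one path component of $\mathcal U$.

## 3 SEMS AS EQUILIBRIA OF PROCESSES

**Definition 3 (Process).** A *process* has a finite-dimensional state $Z_t=(X_t^1,\dots,X_t^n,W_t)$, where $X^i_t\in\mathbb R^{d_i}$ is visible and $W_t$ is hidden. It evolves by a smooth rule
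$$Z_{t+1}=g(Z_t,E),\qquad t=0,1,\dots$$
Draw an arrow from one component of $Z$ to another when the update of the second depends on the first. The process *respects $G$* if, for $j\ne i$, a directed path from $X^j$ to $X^i$ with no visible intermediate node exists only when $j\to i$ in $G$.

Hidden variables can represent lags, inertia or unobserved mediators. As in [1], the noise is constant in time, and an intervention holds the chosen visible variables fixed at all times.

**Definition 4 (Realisation).** Let $0<R\le\infty$. A process that respects $G$ *realises $\mathcal M$ at radius $R$* if there are $R'\ge R$, $C<\infty$ and $\rho<1$ with the following property. For every $\|e\|<R$ and every allowed intervention with values of norm less than $R$:

- the intervened process has a fixed point $z^*$ with $\|z^*\|<R'$, whose visible part solves the intervened equations of $\mathcal M$;
- $\|Z_t-z^*\|\le C\rho^t\|Z_0-z^*\|$ for all $t$ whenever $\|Z_0\|<R'$.

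One process must serve for all interventions, and its mechanisms are not told which intervention has been made. Every equilibrium lies in the range of admissible initial states, so interventions can also be performed one after another.

Recall from [1] that one SEM is an *exact $\tau$-transformation* of another if a surjective order-preserving map $\omega$ matches their interventions so that $\tau$ pushes each interventional distribution forward to its counterpart.

**Lemma 5.** *Suppose that a process realises $\mathcal M$ at radius $R$. Restrict the noise, the intervention values and the initial state as in Definition 4. Then, for any distribution of $(E,Z_0)$, $\mathcal M$ is an exact $\tau$-transformation of the acyclic SEM over $(Z_t)_{t\geq0}$, where $\tau=\lim_tX_t$.*

*Proof.* Set $\tau=0$ where the limit does not exist. Let $\omega$ send $\mathrm{do}(X^j_t=x_j\ \forall t,\ \forall j\notin S)$ to $\mathrm{do}(Y_j=x_j\ \forall j\notin S)$. This is an order isomorphism. For each value of $(E,Z_0)$, the limit is the solution of the intervened SEM, so the distributions agree. ∎

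## 4 EQUILIBRIA AND DEFORMATIONS

### 4.1 THE CHARACTERISATION

**Theorem 6 (Equilibria are the deformations of acyclic models).** *For a regular SEM $\mathcal M$ the following are equivalent.*

1. *Some process realises $\mathcal M$ at some radius $R>0$.*
2. *For every finite $R$, some process realises $\mathcal M$ at radius $R$.*
3. *$\mathcal M$ can be deformed into an acyclic SEM.*
4. *$B(0,0)$ can be joined to the zero matrix by a path in $\mathcal U$.*

*In (2), the update of $X^i$ can be chosen to use no noise other than $E_i$, and the only hidden variables needed are lagged copies and one running average of each visible variable. If $\mathcal M$ is linear, $Y=BY+E$, the conditions hold if and only if a vector autoregression of finite order realises $\mathcal M$ at radius $\infty$.*

The proof is in Appendix A. The contractive construction of [1, Theorem 12] is a realisation of the last kind, of order one.

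### 4.2 CAUSAL INTERPRETATION OF THE DEFORMATION

Suppose that a stable process is given. Linearise it, and discount every influence by a factor $\lambda$ for each time step that it takes. At $\lambda=1$ we recover the equilibrium effects, and at $\lambda=0$ no influence remains. Stability keeps every intervened system solvable in between. So a process supplies a deformation.

The converse is less evident. Stability requires solvability for all *complex* $|\lambda|\le1$, while a deformation provides only a real interval. We bridge this gap with a polynomial that maps the disc into a thin neighbourhood of the interval. Its effect is to spread each influence over many lags. For nonlinear models, we use the resulting linear network as a fast subsystem. Under each intervention it computes the Newton direction of the intervened equations, although no variable knows those equations. Slow running averages then follow this direction to the solution.

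Several ingredients come from other subjects. The idea that obstructions to stabilisation show up on the real axis is familiar from Youla, Bongiorno and Lu [16]. The polynomial is the one used in Barvinok's interpolation method [17]. Newton's flow was proposed as an adjustment process by Smale [18]. Auxiliary states are known to stabilise otherwise unstable equilibria of games [15].

The equivalence of (1), (2) and (4) is a local-to-global principle. If the direct effects at one operating point are compatible with stable dynamics, then so is the whole nonlinear model, on any bounded range.

### 4.3 WHAT CAN GO WRONG WITH SIMPLER CRITERIA?

The following examples show that neither hidden variables, nor the path condition, nor finiteness of the radius can be dispensed with. Their claims are proved in Appendix B.

**Example 7 (Memory is necessary).** Let $Y_1,Y_2\in\mathbb R^m$ and
$$Y_1=2Y_2+E_1,\qquad Y_2=Y_1+E_2 .$$
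This looks like runaway feedback, and no process without hidden variables realises it. Yet it has a realisation if and only if $m$ is even.

**Example 8 (Positive determinants are not sufficient).** Take $m=2$ above, but regard the four coordinates as separate variables, so that $G$ consists of two disjoint loops. Let $\mathcal F$ contain only the sets that we always require. Every determinant $\det(I-B_{SS})$ with $S\in\mathcal F$ equals $1$, but there is no realisation.

**Example 9 (The radius may have to be finite).** Let $\phi:\mathbb R^2\to\mathbb R^2$ rotate each point $y$ about the origin by the angle $|y|^2$, and consider
$$Y_1=Y_2-\phi(Y_2)+E_1,\qquad Y_2=Y_1+E_2 .$$
This regular SEM has a realisation at every finite radius, and none at radius $\infty$.

## 5 THREE CLASSES OF CYCLIC MODELS

In this section all variables are scalar. The proofs are in Appendices C and D.

### 5.1 MODELS CLOSED UNDER FURTHER INTERVENTION

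Suppose that $\mathcal F$ is closed under subsets, so that any allowed intervention may be extended by fixing more variables. This includes the usual case in which all interventions are allowed.

**Theorem 10 (The only obstruction is a sign).** *Let $\mathcal M$ be regular and let $\mathcal F$ be closed under subsets. The conditions of Theorem 6 hold if and only if $\det(I-B(0,0)_{SS})>0$ for all $S\in\mathcal F$.*

*Suppose in addition that $\partial_yf$ is bounded and that the minors $\det(I-\partial_yf)_{SS}$, $S\in\mathcal F$, have a positive lower bound over all $(y,e)$. Then, for small $\varepsilon>0$, the process*
$$X^i_{t+1}=X^i_t+\varepsilon^i\big(f_i(X_t^{\mathrm{pa}(i)},E_i)-X^i_t\big)$$
*realises $\mathcal M$ at radius $\infty$.*

The speeds $\varepsilon,\varepsilon^2,\dots,\varepsilon^n$ follow Fisher and Fuller [11]; see also [12, 19]. Theorem 6 adds that no amount of hidden structure can repair a wrong sign.

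### 5.2 BOUNDED MODELS WITH CONTINUOUS MECHANISMS

For bounded variables no sign condition is needed, and neither is differentiability. Here we allow the update rule to be merely continuous, and we claim no rate of convergence.

**Theorem 11 (Bounded uniquely solvable models are equilibria).** *Let each $Y_i$ take values in a compact interval, let $E$ take values in a compact metric space, and let the $f_i$ be continuous. Suppose that $\mathcal F$ is closed under subsets and that the equations have exactly one solution for every noise value and every allowed intervention.*

*Then there are continuous, odd, increasing functions $\varphi_i$ with $|\varphi_i(r)|\le|r|$ such that*
$$X^i_{t+1}=X^i_t+\varphi_i\big(f_i(X_t^{\mathrm{pa}(i)},E_i)-X^i_t\big)$$
*converges to that solution under every allowed intervention. The convergence is uniform over initial states, noise values and interventions. In particular, $\mathcal M$ is an exact transformation of this acyclic SEM.*

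Models that are uniquely solvable under all interventions are the *simple* models of Bongers et al. [6]. For continuous mechanisms on bounded intervals, that purely static assumption therefore already implies the equilibrium interpretation. Each variable just moves part of the way towards the value that its structural equation prescribes.

### 5.3 MODELS WITH RESTRICTED INTERVENTIONS

One might hope to replace the path in Theorem 6 by a short list of inequalities in general. The next result rules out any efficiently checkable list, unless P equals PSPACE.

**Theorem 12 (Complexity of the equilibrium interpretation).** *Consider uniquely solvable linear SEMs with rational coefficients, with $\mathcal F$ given as a list.*

1. *Deciding whether such an SEM has a realisation is PSPACE-complete.*
2. *For infinitely many $n$, there is such an SEM with $n$ variables, $O(n^2)$ free sets and coefficients of $O(\log n)$ bits that has a realisation, but whose realisations, at any radius, all have state dimension $2^{\Omega(n)}$.*

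*Both statements hold even if $G$ is a tree with every edge directed both ways.*

## 6 DISCUSSION AND FUTURE WORK

Rubenstein et al. [1] showed that some cyclic SEMs are coarse descriptions of acyclic processes. Among regular models, we have shown that those arising from stable processes are exactly the ones connected to an acyclic model. The answer depends on the allowed interventions, on the graph, and on how coordinates are grouped into variables.

This bears on causal discovery. Assuming that the structural equations converge under iteration excludes legitimate equilibrium models, such as strong negative feedback loops. Assuming only unique solvability, on unbounded domains, admits models that no process realises.

Our results have limits. We assume noise that is constant in time, and that each variable settles when all the others are held fixed. Theorem 6 concerns smooth processes that converge exponentially, and weaker notions of convergence may admit more models. For nonlinear models with unbounded noise, it gives exactness only after removing an event of arbitrarily small probability; Example 9 shows that radius $\infty$ is not attainable in general. We do not know whether Theorem 11 extends to vector-valued variables. Finally, our processes can be very slow. It would be valuable to determine which SEMs are equilibria of processes that settle quickly.

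---

# Appendix

## A PROOF FOR SECTION 4.1: THE CHARACTERISATION

We prove (3)⇔(4), (1)⇒(4) and (4)⇒(2). The implication (2)⇒(1) is immediate.

### A.1 DEFORMATIONS AND PATHS OF MATRICES

If the nonzero blocks of a matrix lie on an acyclic subgraph of $G$, then all its multiples lie in $\mathcal U$. Such a matrix is therefore joined to $0$.

Assume (3). The matrices $B^\lambda(0,0)$ form a path in $\mathcal U$. Its endpoint $B^0(0,0)$ lies in the same path component as the value of $B^0$ at a solution of the acyclic SEM. That value is the Jacobian of acyclic structural equations, so (4) holds.

Assume (4). For $\lambda\in(0,1]$, the functions $h(\lambda y,\lambda e)/\lambda$ define regular SEMs, because rescaling preserves diffeomorphisms. As $\lambda\to0$ they converge locally uniformly, together with their derivatives, to $D(I-B)y+(\partial_eh)e$, where the matrices are evaluated at $(0,0)$. Now move $B$ to $0$ within $\mathcal U$. Equation (1) shows that regularity is preserved, so (3) holds.

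### A.2 FROM A PROCESS TO A PATH

The case $e=0$ of the next lemma gives (1)⇒(4).

**Lemma 13.** *Let a process of state dimension $\Delta$ realise $\mathcal M$ at radius $R$. Suppose that $\|e\|<R$ and that the observational solution $y$ for $e$ satisfies $\|y\|<R$. Then there is a path $\beta(\lambda,e)$, $\lambda\in[0,1]$, in $\mathcal U$ from $0$ to $B(y,e)$, and it is jointly continuous in $(\lambda,e)$.*

*Its entries are rational in $\lambda$, with degrees bounded in terms of $\Delta$. For scalar variables they are ratios of polynomials of degree at most $\Delta$.*

*Proof.* For each $S\in\mathcal F$, hold the variables outside $S$ at their values in $y$. The resulting equilibrium has visible part $y$, so it is also a fixed point of the process with all visible variables held at $y$. That process has only one fixed point of norm less than $R'$. Hence all these equilibria are the same point $z^*$.

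Let $J=\partial_zg(z^*,e)$, and let $J^S$ be its principal submatrix on the coordinates of $S$ and $W$. This is the Jacobian of the intervened process. Differentiating the estimate in Definition 4 at $z^*$ gives $\|(J^S)^t\|\le C\rho^t$. So $J^S$ has spectral radius less than $1$. Taking $S$ empty shows that the same is true of $J_{WW}$.

For $\lambda\in[0,1]$ put
$$T(\lambda)=\lambda J_{XX}+\lambda^2J_{XW}(I-\lambda J_{WW})^{-1}J_{WX}.$$
Expanding the inverse as a geometric series shows that, for $i\ne j$, the block $T_{ij}$ vanishes unless $j\to i$ in $G$. The Schur complement formula gives
$$0\ne\det(I-\lambda J^S)=\det(I-\lambda J_{WW})\,\det(I-T(\lambda)_{SS}).$$
In particular, each $I-T_{ii}$ is invertible. Define $\beta_{ii}=0$ and $\beta_{ij}=(I-T_{ii})^{-1}T_{ij}$ for $i\neq j$. Then
$$I-T=\operatorname{diag}(I-T_{ii})\,(I-\beta),\tag{2}$$
so $\beta(\lambda,e)\in\mathcal U$. Clearly $\beta(0,e)=0$.

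To identify the other endpoint, hold all visible variables except $X^i$ at values near $y$. The implicit function theorem gives a fixed point near $z^*$, and the derivative of its $i$th component with respect to the $j$th held value is $\beta_{ij}(1,e)$. By Definition 4 this component equals $f_i$. Hence $\beta(1,e)=B(y,e)$.

The implicit function theorem and uniqueness of the fixed point also show that $z^*$ is continuous in $e$. This gives joint continuity. Finally, the entries of $\det(I-\lambda J_{WW})\,(I-T(\lambda))$ are polynomials of degree at most $\dim W+1\le\Delta$. This gives the degree bounds. ∎

### A.3 FROM A PATH TO A DISTRIBUTED LAG

**Lemma 14.** *Let $\Theta$ be a compact metric space, and let $\Gamma:[0,1]\times\Theta\to\mathcal U$ be continuous with $\Gamma(0,\cdot)=0$. Then there are matrices $K_1(\theta),\dots,K_L(\theta)$ such that*
$$\sum_{l=1}^LK_l(\theta)=\Gamma(1,\theta),\qquad \det\Big(I-P_S\sum_{l=1}^Lz^lK_l(\theta)\Big)\ne0$$
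*for all complex $|z|\le1$, all $\theta\in\Theta$ and all $S\in\mathcal F$. Each $K_l$ is a linear combination, with constant real coefficients, of finitely many of the functions $\Gamma(\lambda,\cdot)$.*

*Proof.* The Bernstein polynomials
$$\Gamma_N(w,\theta)=\sum_{k=0}^N\binom Nk w^k(1-w)^{N-k}\,\Gamma(k/N,\theta)$$
agree with $\Gamma$ at $w=0$ and $w=1$, and converge to it uniformly on $[0,1]\times\Theta$. Fix $N$ so large that every $I-P_S\Gamma_N$ is invertible there. By compactness, there is $\delta>0$ such that they remain invertible for all complex $w$ within distance $\delta$ of $[0,1]$.

For $0<\alpha<1$ let
$$\psi(z)=\frac{\log(1-\alpha z)}{\log(1-\alpha)} .$$
Then $\psi(0)=0$ and $\psi(1)=1$. For $|z|\le1$ we have $1-\alpha\le|1-\alpha z|\le2$ and $|\arg(1-\alpha z)|\le\pi/2$. So $\psi(z)$ lies within $3/|\log(1-\alpha)|$ of $[0,1]$. Choose $\alpha$ to make this less than $\delta/2$.

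The Taylor series of $\psi$ converges uniformly on the closed unit disc. A sufficiently long partial sum, divided by its value at $1$, is thus a real polynomial $p$ with $p(0)=0$ and $p(1)=1$ that maps the disc to within $\delta$ of $[0,1]$. Define the $K_l$ by $\Gamma_N(p(z),\theta)=\sum_{l\ge1}z^lK_l(\theta)$. ∎

Let $C_S(\theta)$ be the block companion matrix with first block row $(P_SK_1,\dots,P_SK_L)$. The determinant in Lemma 14 equals $\det(I-zC_S(\theta))$. Hence $C_S(\theta)$ has spectral radius less than $1$.

This settles the linear case. Apply the lemma to a path from $0$ to $B$ and take
$$X_{t+1}=\sum_lK_lX_{t+1-l}+E .$$
Under every allowed intervention, this process converges exponentially from every initial state. Its limit solves the intervened SEM because $\sum_lK_l=B$.

### A.4 THE NONLINEAR PROCESS

Assume (4) and fix $R<\infty$. For $S\in\mathcal F$, noise $\|e\|\le R$ and intervention values $\|x\|\le R$, let
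$$\Phi(a)=P_Sh(a,e)+Q_S(a-x),\qquad y^*=\Phi^{-1}(0).$$
Thus $y^*$ solves the intervened SEM. By the inverse function theorem, $\Phi^{-1}$ is jointly smooth in its argument and in $(e,x)$. All bounds below are uniform over the compact set of triples $(S,e,x)$.

*Step 1: construction.* Choose $R'>R$ larger than every $\|y^*\|$. Let $\bar p$ bound $|\Phi(a)|$ for $\|a\|\le R'$. Choose a closed ball $\Theta_0$ that contains every point within distance $1$ of any of the sets $\{|\Phi|\le\bar p+1\}$.

Let $\beta$ be a path in $\mathcal U$ from $0$ to $B(0,0)$, and put
$$\Gamma(\lambda,a,e)=\begin{cases}\beta(2\lambda),&\lambda\le\frac12,\\ B\big((2\lambda-1)a,(2\lambda-1)e\big),&\lambda\ge\frac12.\end{cases}$$
Apply Lemma 14 on $\Theta_0\times\{\|e\|\le R\}$. The resulting linear combinations $K_l(a,e)$ are defined and smooth everywhere. Their nonzero blocks lie on arrows of $G$, and their $i$th block rows depend only on $a_i$, $a_{\mathrm{pa}(i)}$ and $e_i$.

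For a small $\varepsilon>0$, to be chosen last, define
$$\begin{aligned}X_{t+1}&=A_t+\sum_{l=1}^LK_l(A_t,E)\,(X_{t+1-l}-A_t)-D(A_t,E)^{-1}h(A_t,E),\\ A_{t+1}&=A_t+\varepsilon(X_t-A_t).\end{aligned}$$
The hidden variables are $A_t$ and $L-1$ lagged copies of $X_t$. Those belonging to variable $j$ are driven only by $X^j$, and they feed only into $j$ and its children. So the process respects $G$, and $X^i$ uses only the noise $E_i$. From now on we suppress $e$.

*Step 2: the fast subsystem.* Under the intervention, $\xi_t=(X_t,\dots,X_{t+1-L})$ satisfies
$$\xi_{t+1}=C_S(A_t)\xi_t+b(A_t)$$
for a smooth function $b$. If $A_t$ is frozen at $a\in\Theta_0$, this recursion has a unique fixed point $\xi^\circ(a)$. All its blocks equal $a+v(a)$, where
$$v=P_SB(a)v-P_SD(a)^{-1}h(a)+Q_S(x-a).$$
Multiplying by $P_SD+Q_S$ and using equation (1) gives
$$\Phi'(a)\,v(a)=-\Phi(a).\tag{3}$$
Put $\eta_t=\xi_t-\xi^\circ(A_t)$, and let $\eta_t^{(1)}$ be its first block. As long as $A_t,A_{t+1}\in\Theta_0$,
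$$A_{t+1}-A_t=\varepsilon\big(v(A_t)+\eta_t^{(1)}\big),\qquad \eta_{t+1}=C_S(A_t)\eta_t+\xi^\circ(A_t)-\xi^\circ(A_{t+1}).\tag{4}$$

For $a\in\Theta_0$ define $|\eta|_a^2=\sum_{k\ge0}|C_S(a)^k\eta|^2$. The matrix of this quadratic form is the unique solution of $\Lambda-C_S^{\top}\Lambda C_S=I$, so it depends smoothly on $(a,e)$. By compactness, these norms are uniformly equivalent to $|\cdot|$, and there are $\mu\in(0,\frac12)$ and $M_0$ such that
$$|C_S(a)\eta|_a\le(1-2\mu)|\eta|_a,\qquad |\eta|_{a'}\le(1+M_0|a-a'|)\,|\eta|_a\tag{5}$$
for all $a,a'\in\Theta_0$.

*Step 3: convergence.* Let $p_t=|\Phi(A_t)|$ and $q_t=|\eta_t|_{A_t}$. For $\|Z_0\|<R'$ we have $p_0\le\bar p$ and $q_0\le\bar q$, for some $\bar q$ independent of $\varepsilon$.

Suppose that $p_t\le\bar p+1$ and $q_t\le\bar q+1$. By equation (3) and the update rule for $A$,
$$|A_{t+1}-A_t|=O\big(\varepsilon(p_t+q_t)\big).$$
So $A_{t+1}\in\Theta_0$ when $\varepsilon$ is small. Taylor's theorem and equation (3) give
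$$\Phi(A_{t+1})=(1-\varepsilon)\Phi(A_t)+\varepsilon\Phi'(A_t)\eta^{(1)}_t+O\big(\varepsilon^2(p_t+q_t)^2\big).$$
Together with equations (4) and (5), this yields a constant $M$, independent of $\varepsilon$, such that for all small $\varepsilon$
$$p_{t+1}\le(1-\varepsilon/2)\,p_t+M\varepsilon q_t,\qquad q_{t+1}\le(1-\mu)\,q_t+M\varepsilon p_t .$$
Set $V_t=p_t+(2M\varepsilon/\mu)q_t$. For small $\varepsilon$,
$$V_{t+1}\le\Big(1-\frac\varepsilon2+\frac{2M^2\varepsilon^2}{\mu}\Big)p_t+\Big(1-\frac\mu2\Big)\frac{2M\varepsilon}{\mu}q_t\le\Big(1-\frac\varepsilon4\Big)V_t .$$

Take $\varepsilon$ also so small that $2M\varepsilon\bar q\le\mu$ and $M\varepsilon(\bar p+1)\le\mu$. Then $V_0\le\bar p+1$, and induction shows that $p_t\le V_t\le\bar p+1$ and $q_t\le\bar q+1$ for all $t$. Hence $V_t\le(1-\varepsilon/4)^tV_0$.

On $\Theta_0$, the map $\Phi$ is bi-Lipschitz and $\xi^\circ$ is Lipschitz. So, for the chosen $\varepsilon$, $V_t$ is bounded above and below by constant multiples of $\|Z_t-z^*\|$, where $z^*$ is the state all of whose blocks equal $y^*$. This state is a fixed point, and $\|z^*\|<R'$. Thus the process realises $\mathcal M$ at radius $R$, which completes the proof of Theorem 6. ∎

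## B PROOFS FOR SECTION 4.3: THE EXAMPLES

*Example 7.* Here $\det(I-B)=\det(I-B_{12}B_{21})=(-1)^m$. This determinant is positive on the path component of $0$, so odd $m$ is excluded. For even $m$, let $O_\theta$ rotate each of $m/2$ coordinate planes by $\theta$. The matrices with $B_{21}=I$ and $B_{12}=I-O_\theta$ lie in $\mathcal U$. They join our model, at $\theta=\pi$, to an acyclic one, at $\theta=0$.

Suppose that a realisation has no hidden variables. By equation (2), its Jacobian satisfies $I-J=\operatorname{diag}(I-J_{ii})(I-B)$. The diagonal blocks of $(I-B)^{-1}$ equal $-I$, so
$$\operatorname{tr}(I-J)^{-1}=-\operatorname{tr}(I-J_{11})^{-1}-\operatorname{tr}(I-J_{22})^{-1}.$$
But $J$, $J_{11}$ and $J_{22}$ have spectral radius less than $1$, so all three traces are positive. This is a contradiction. ∎

*Example 8.* The full determinant is $(1-\gamma_1)(1-\gamma_2)$, where $\gamma_1$ and $\gamma_2$ are the products of the coefficients around the two loops. Any path to $0$ takes $\gamma_1$ from $2$ to $0$. It passes through $\gamma_1=1$ and so leaves $\mathcal U$. ∎

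*Example 9.* The equations reduce to $\phi(Y_2)=E_1+E_2$, and $\phi$ is a diffeomorphism. So the model is regular. Since $\phi'(0)=I$, the matrix $B(0,0)$ is acyclic, and Theorem 6 gives a realisation at every finite radius.

Suppose that there is one at radius $\infty$. Apply Lemma 13 with $e_1=\phi(0,\sigma)$ and $e_2=0$, for $\sigma\ge0$. Let $c(\lambda,\sigma)\in\mathbb R^2$ be the first column of the invertible matrix $I-\beta_{12}\beta_{21}$. It is continuous and nonzero, with
$$c(0,\sigma)=(1,0),\qquad c(1,\sigma)=(\cos\sigma^2,\sin\sigma^2),$$
the latter being the first column of $\phi'(0,\sigma)$.

Choose a continuous argument of $c$ on the simply connected set $[0,1]\times[0,\infty)$ that vanishes at $\lambda=0$. At $\lambda=1$ it equals $\sigma^2$ plus a constant. So the number of zeros of the first entry of $c(\cdot,\sigma)$ tends to infinity with $\sigma$. That entry is a nonzero rational function of bounded degree, a contradiction. ∎

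## C PROOFS FOR SECTIONS 5.1 AND 5.2: SCALAR MODELS

Both proofs use the following notation. Given $S\in\mathcal F$, a state $y$ and noise $e$, let $s^k(y)$ be the solution with free set $S\cap[k]$ and all other variables held at their values in $y$. Thus $s^0(y)=y$, and $s^n(y)$ is the solution that the process should reach. For $k\in S$ put
$$r_k=f_k(y,e)-y_k,\qquad u_k=s^k_k(y)-y_k ,$$
and for $k\notin S$ put $r_k=u_k=0$. Note that $s^k(y)$ does not depend on the coordinates of $y$ in $S\cap[k]$.

For $k\in S$, let $\chi_k(\zeta)$ be the value of $r_k$ at the point obtained by replacing $y_k$ with $\zeta$ and then applying $s^{k-1}$. The zeros of $\chi_k$ correspond to the solutions with free set $S\cap[k]$. So its only zero is $y_k+u_k$.

*Proof of Theorem 10.* The determinants equal $1$ at the zero matrix and do not vanish on $\mathcal U$, so their positivity is necessary. Conversely, if they are positive at $B=B(0,0)$, then for $\lambda\in[0,1]$
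$$\det(I-\lambda B_{SS})=\sum_{T\subseteq S}\lambda^{|T|}(1-\lambda)^{|S\setminus T|}\det(I-B_{TT})>0 .$$
Hence $\lambda B$ is a path in $\mathcal U$.

Under the additional assumptions, Cramer's rule shows that the maps $s^k$ are uniformly Lipschitz. By the Schur complement formula, $-\chi_k'$ is the ratio of the minors of $I-\partial_yf$ on $S\cap[k]$ and $S\cap[k-1]$. It therefore lies in a fixed interval $[c,c']$ with $c>0$.

The point $s^k(y)$ is obtained by adding $u_k$ to $y_k$ and applying $s^{k-1}$. Hence $|s^k(y)-s^{k-1}(y)|=O(|u_k|)$. Comparing $r_k$ at $y$ and at $s^{k-1}(y)$ gives
$$r_k=\gamma_ku_k+O\Big(\sum_{j<k}|u_j|\Big),\qquad \gamma_k\in[c,c'].$$
One step of the process therefore replaces $u_k$ by
$$(1-\varepsilon^k\gamma_k)u_k+O\Big(\varepsilon^k\sum_{j<k}|u_j|+\varepsilon^{k+1}\sum_j|u_j|\Big).$$

Let $V=\max_k\theta^k|u_k|$, where $0<\theta<1$. For $\varepsilon\le 1/c'$, the new value of $\theta^k|u_k|$ is at most
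$$\big(1-\varepsilon^k\,[\,c-O(\theta)-O(\varepsilon\theta^{-n})\,]\big)V.$$
Choose $\theta$ small, and then $\varepsilon$ small. Each step then multiplies $V$ by at most $1-c\varepsilon^n/2$. Finally, $V$ is comparable to $|y-s^n(y)|$: this distance is $O(\sum_k|u_k|)$, and each $u_k$ is Lipschitz and vanishes at $s^n(y)$. ∎

*Proof of Theorem 11.* Let $\Omega$ be the compact space of triples $\omega=(S,y,e)$. The functions $s^k$ have closed graphs and compact range, so they are continuous on $\Omega$. Let
$$N_k=\{r_1=\dots=r_k=0\}.$$
Let $T_k:\Omega\to\Omega$ add $\varphi_i(r_i(\omega))$ to $y_i$, simultaneously for all $i\le k$.

By induction on $k$ we construct $\varphi_k$ and a continuous function $V_k\ge0$, with zero set $N_k$, such that
$$V_k(T_k\omega)<V_k(\omega)\qquad\text{for all }\omega\notin N_k .\tag{6}$$
Start with $V_0=0$, $N_0=\Omega$ and $T_0=\mathrm{id}$. We shall use the following fact twice. If $m:(0,\infty)\to(0,1]$ is nondecreasing, then $\delta\mapsto\int_0^\delta m(s)\exp(-s)\,ds$ is continuous, strictly increasing, zero at $0$, and less than $\min(\delta,m(\delta))$ for $\delta>0$.

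*Step 1: the function $V_k$.* Let $k\in S$. Since $f_k$ takes values in the interval of $Y_k$, the function $\chi_k$ is nonnegative at the left endpoint and nonpositive at the right endpoint. It has only one zero, so it is positive to the left of that zero and negative to the right. On $N_{k-1}$ we have $r_k=\chi_k(y_k)$. Hence $r_k$ and $u_k$ have the same sign on $N_{k-1}$. This also holds trivially when $k\notin S$.

It follows that, for each $\delta>0$, $V_{k-1}$ is bounded away from zero on the compact set $\{|u_k|\ge\delta,\ r_ku_k\le0\}$. So there is a continuous strictly increasing $\sigma$ with $\sigma(0)=0$ such that
$$u_k\ne0\ \text{ and }\ V_{k-1}\le2\sigma(|u_k|)\quad\Longrightarrow\quad r_ku_k>0.\tag{7}$$
Define $V_k=\max\{V_{k-1},\sigma(|u_k|)\}$. Its zero set is $N_{k-1}\cap\{u_k=0\}=N_k$.

*Step 2: the function $\varphi_k$.* Fix $\delta>0$ and consider the compact set $F=\{|r_k|\ge\delta\}$, on which $V_k>0$. Starting from $\omega\in F$, apply $T_{k-1}$, and then move $y_k$ within its interval by a nonzero amount in the direction of $r_k(\omega)$. The map $T_{k-1}$ does not change $u_k$, and the move subtracts its signed length from $u_k$. We claim that $V_k$ strictly decreases if the move is short enough, uniformly on $F$.

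- On $F$ we have $V_{k-1}(T_{k-1}\omega)<V_k(\omega)$. Off $N_{k-1}$ this follows from the induction hypothesis, and on $N_{k-1}$ the left side is zero. By compactness, the inequality survives a short move.
- On $F\cap\{V_{k-1}\ge2\sigma(|u_k|)\}$ we have $\sigma(|u_k|)\le V_k/2$. By compactness, $\sigma(|u_k|)$ stays below $V_k(\omega)$ after a short move.
- On the compact set $F\cap\{V_{k-1}\le2\sigma(|u_k|)\}$, the function $u_k$ does not vanish, since $V_k>0$. So it is bounded away from zero. By (7), a short move strictly decreases $|u_k|$.

This proves the claim. Let $m(\delta)\in(0,1]$ be an admissible bound on the length of the move. We may take $m$ nondecreasing, because $F$ shrinks as $\delta$ grows. Choose $\varphi_k$ odd, continuous and increasing, with $0<\varphi_k(\delta)\le\min(\delta,m(\delta))$ for $\delta>0$. Then (6) holds wherever $r_k\ne0$.

If $r_k(\omega)=0$ and $\omega\notin N_k$, then $\omega\notin N_{k-1}$ and $T_k\omega=T_{k-1}\omega$. So $V_{k-1}$ strictly decreases. Meanwhile $\sigma(|u_k|)$ is unchanged, and it is less than $V_{k-1}(\omega)$, either because $u_k=0$ or by (7). Thus (6) holds here too.

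*Step 3: convergence.* The process is $T_n$. On each compact set $\{V_n\ge\delta\}$ it decreases $V_n$ by at least a fixed positive amount. Hence $V_n\circ T_n^t\to0$ uniformly. The continuous function $|y-s^n(y)|$ vanishes where $V_n$ does, so by compactness it also tends to zero uniformly. Since $s^n$ is constant along trajectories, the process converges as claimed. Exactness follows as in Lemma 5. ∎

## D PROOF FOR SECTION 5.3: RESTRICTED INTERVENTIONS

We use two published results.

- Deciding whether two given rational points lie in the same connected component of a semi-algebraic set defined over the rationals is in PSPACE [21].
- Given a 3-CNF formula and two satisfying assignments, it is PSPACE-complete to decide whether one can be changed into the other by single flips through satisfying assignments [20].

By Theorem 6, our problem is to decide whether $B$ is joined to $0$ in $\mathcal U$. Adjoining the inverses of the matrices $I-B_{SS}$ as further coordinates identifies $\mathcal U$ with a set defined by polynomially many quadratic equations. So the problem is in PSPACE.

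### D.1 THE REDUCTION

Take a 3-CNF formula on $\nu$ Boolean variables, with no tautological clauses, and two satisfying assignments, called the *start* and the *target*.

The tree consists of a path $p-q-s-t$, with leaves attached to the two *hubs* $p$ and $q$. The *gain* of an edge is the product of its two coefficients. Write $r$, $-k$ and $w$ for the gains of $pq$, $qs$ and $st$. The *weight* of a leaf is minus the gain of its edge. We use the same symbol for a leaf and its weight.

For a set $I$ of leaves at $p$, let $a_I$ be $1$ plus their total weight. Define $b_J$ likewise at $q$. Eliminating the leaves gives the following determinants.

| Type | Free set $S$ | $\det(I-B_{SS})$ |
|---|---|---|
| 1 | $\{p\}\cup I$, or $\{q\}\cup J$ | $a_I$, or $b_J$ |
| 2 | $\{p,q\}\cup I\cup J$ | $a_Ib_J-r$ |
| 3 | $\{p,q,s,t\}\cup I\cup J$ | $(r-a_Ib_J)(w-1)+ka_I$ |

In types 1 and 2, $J$ may also contain $s$, which then acts as a leaf of weight $k$. We specify $\mathcal F$ by listing determinants. On any path in $\mathcal U$ that ends at $0$, all of them are positive.

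*Main constraints.* For every literal $\ell$, attach a leaf $x_\ell$ to $p$ and a leaf $y_\ell$ to $q$. Attach one more leaf $x_0$ to $p$. Include the determinants
$$(r-1)(w-1)+k,\tag{8}$$
$$\big(r-(1+x_\ell)(1+y_\ell)\big)(w-1)+k(1+x_\ell)\quad\text{for every }\ell,\tag{9}$$
$$1+x_0-r.\tag{10}$$

*Linear inequalities.* We also wish to impose
$$\begin{gathered}x_0<3,\qquad \sum_{\ell\in C}x_\ell>3\ \text{ for every clause }C,\qquad y_\ell+y_{\neg\ell}>2\ \text{ for every }\ell,\\ k+y_\ell<1\ \text{ for every }\ell\text{ true in the target}.\end{gathered}\tag{11}$$
Each of these compares a sum $\Sigma$ of weights at one hub with an integer $m\in\{1,2,3\}$. For each hub, attach auxiliary leaves $u_1,\dots,u_4,v_1,\dots,v_4$ to it, and a leaf $z$ to the other hub. Their initial weights are $u_j=-0.9$, $v_j=-1.1$ and $z=-101$. Include the determinants $1+u_j$ and $(1+v_j)(1+z)-r$, together with
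$$\begin{aligned}&1+\Sigma+v_1+\dots+v_{m+1}&&\text{for each inequality }\Sigma>m,\\ &(1+\Sigma+u_1+\dots+u_{m+1})(1+z)-r&&\text{for each inequality }\Sigma<m.\end{aligned}$$
These determinants have two properties.

- Along a path from the initial weights on which they stay positive and $r>0$, the factor $1+z$ cannot vanish and so stays negative. Hence $u_j>-1$ and $v_j<-1$, and (11) holds.
- They are all positive if $r=2$, the auxiliary weights have their initial values, and (11) holds with slack at least $1$.

*The observational setting.* Attach to each hub a spare leaf that occurs in none of the free sets listed above. Whenever we choose weights, we set its weight to minus the total weight of the other leaves at that hub. The full determinant then equals (8). The empty set and the singletons have determinant $1$. In all there are $n=4\nu+25$ variables.

*The SEM.* Set $r=2$, $w=100$, $k=-7$ and $x_0=2$. Encode the start by
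$$(x_\ell,y_\ell)=(7,-0.9)\ \text{ if }\ell\text{ is true},\qquad (x_\ell,y_\ell)=(-0.9,7)\ \text{ if }\ell\text{ is false}.$$
Give every arrow pointing away from $p$ the coefficient $1$, so that the gains determine $B$. The inequalities (11) hold with slack at least $1$, (8) and (10) are positive, and (9) is at least $1.2\cdot99-56>0$. So $B\in\mathcal U$.

### D.2 CORRECTNESS

*A sequence of flips gives a path.* To flip a true literal $\ell$, make four moves in turn, each between the values $7$ and $-0.9$: lower $x_\ell$, raise $y_\ell$, lower $y_{\neg\ell}$, and raise $x_{\neg\ell}$. Both assignments satisfy the formula, so every clause has a true literal that the flip does not affect. Hence (11) keeps its slack. In each pair $(x_\ell,y_\ell)$, one weight always equals $-0.9$, so the bound on (9) persists.

On reaching the target, proceed as follows.

1. Raise $k$ to $\frac12$. The slack in (11) is kept, and (8) and (9) increase.
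2. Lower $w$ to $1$. The type 3 determinants are affine in $w$ and end at $ka_I>0$.
3. Lower $r$ to $-H$, for a large $H$. The type 2 determinants increase and the others are unchanged.
4. Lower $w$ to $0$. The type 3 determinants increase.
5. Scale $k$ and all leaf weights linearly to $0$. The type 1 determinants are affine and positive at both ends. The others equal $H$ plus a bounded term.
6. Raise $r$ to $0$. Every determinant equals $1$ or $1-r$.

All gains are now zero. The matrix is acyclic, and is therefore joined to $0$.

*A path gives a sequence of flips.* Follow any path in $\mathcal U$ from $B$ to $0$, up to the first time at which $k=0$. On this part of the path $k\le0$, so (8) gives $(r-1)(w-1)>0$. By continuity, $r>1$ and $w>1$ throughout. Hence (11) holds, and (10) gives $r<4$. By (9), it is impossible that both $x_\ell\ge1$ and $y_\ell\ge1$.

Call $\ell$ *asserted* when $x_\ell>1$. By (11), every clause has an asserted literal. A literal and its negation are never both asserted, since this would give $y_\ell+y_{\neg\ell}<2$. So, at each time, the assignments that make all asserted literals true form a nonempty subcube of satisfying assignments.

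A literal asserted at one time is asserted at all nearby times. Nearby subcubes are therefore contained in the current one. Hence the flip-connected component containing the subcube is locally constant in time, and so is constant.

Initially the subcube contains the start. At the end $k=0$. For each $\ell$ true in the target we then have $y_\ell<1$, hence $y_{\neg\ell}>1$, hence $x_{\neg\ell}<1$. So the final subcube contains the target. This proves part 1 of Theorem 12.

### D.3 THE NUMBER OF HIDDEN VARIABLES

Suppose that a process of state dimension $\Delta$ realises the SEM above. Apply the preceding argument to the path of Lemma 13, traversed backwards. Each $x_\ell-1$ is a rational function whose numerator has degree at most $2\Delta$. It is not identically zero, since it equals $-1$ at the zero matrix. So there are at most $4\nu\Delta$ times at which some $x_\ell$ equals $1$.

List those that lie in the relevant part of the path, together with its two endpoints. Between consecutive listed times the subcube is constant, and it is contained in the subcubes at both ends. Consecutive listed subcubes therefore intersect. Each has diameter at most $\nu$, so the target can be reached from the start in at most $\nu(4\nu\Delta+2)$ flips.

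It remains to choose formulas that need many flips. We use the doubling construction of [20]. Suppose that the start and the target are at distance $\delta$. Add Boolean variables $b_1,b_2$, the clause $b_1\vee\neg b_2$, and a clause $\neg b_1\vee b_2\vee\ell$ for every $\ell$ true in the target. The pair $(b_1,b_2)$ can pass from $00$ to $11$ only through $10$, and only while the old variables are at the target. So $(\text{start},00)$ and $(\text{start},11)$ are at distance $2\delta+2$. Take these as the new start and target.

Iterating gives, for every even $\nu$, a formula with $O(\nu^2)$ clauses whose start and target are connected and at distance at least $2^{\nu/2}$. The corresponding SEM has $O(\nu^2)$ free sets, and its coefficients are multiples of $0.1$ of size $O(\nu)$. It has a realisation, and every realisation satisfies
$$\nu(4\nu\Delta+2)\ge2^{\nu/2}.$$
Since $n=4\nu+25$, this gives $\Delta=2^{\Omega(n)}$ and proves part 2. ∎
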